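\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[a4paper]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption #1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\bU}{\mathbf U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\def\Pr{\mathop{\rm P}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\begin{document}
\title{Sharp Rates for Adequacy Checks of Dynamic Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic discrete choice models can be tested with the serial empirical process of randomized probability integral transforms. Kheifets and Velasco showed that this process, computed with estimated parameters, has a Gaussian limit. Under geometric weak dependence we find the exact rate of this convergence, up to logarithmic factors, in the Prokhorov distance for the uniform norm and for any fixed number of lags. Only two rates occur. The rate is $T^{-1/4}$ if some nonzero linear combination of the influence function of the estimator is a function of the transforms, and $T^{-1/2}$ otherwise. In binary probit and logit models the slow rate occurs exactly when all slopes are zero. The upper bounds also hold under local alternatives and for the level error of the parametric bootstrap test. The nonrandomized version of the process attains the rate $T^{-1/2}$ in all cases. Choice probabilities need not be bounded away from zero.
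\end{abstract}

\section{Introduction}

A dynamic choice model specifies the distribution of a response $Y_t\in\{0,\dots,J\}$ given an information set $\Omega_t$ of regressors and past responses. The leading example is
\[
\Pr(Y_t\le y\mid\Omega_t)=F_\varepsilon(\mu_y-W_t'\beta),\qquad y=0,\dots,J-1,
\]
where $F_\varepsilon$ is the normal or logistic distribution function and $W_t$ collects regressors, lags of $Y_t$ and their interactions. Either the link or the dynamics may be wrong, so a specification test should examine both.

For continuous responses such tests can use the probability integral transform (PIT), as in Bai (2003) and Kheifets (2015). Kheifets and Velasco (2013), henceforth KV, randomize the transform so that it is iid uniform for discrete responses too. They then compare the joint empirical distribution of consecutive transforms with the uniform law. Their main result, Proposition 3, gives the Gaussian limit of the bivariate process with estimated parameters, under the null and under local alternatives. Their Proposition 5 supports a parametric bootstrap in the manner of Andrews (1997). Kheifets and Velasco (2017) integrate out the randomization and prove the corresponding limit theorems, also for infinite support. These are statements of weak convergence, and we know of no rate for either process.

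Rates for empirical processes are usually obtained by Gaussian coupling. For iid uniform data the error is $T^{-1/2}$ up to logarithms in dimension one (Koml\'os, Major and Tusn\'ady, 1975) and two (Tusn\'ady, 1977). Rio (1994), Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026) treat more general settings. For absolutely regular data in any dimension, Dedecker, Merlev\`ede and Rio (2014) approximate the sequential process at a rate close to $T^{-1/6}$. For maxima of sums of independent vectors, bounds close to $T^{-1/2}$ are given by Chernozhukov, Chetverikov, Kato and Koike (2026).

Estimation adds a separate obstacle. Since Durbin (1973) it has been handled by writing the estimated process as the process at the true parameter plus a linear term; Burke, Cs\"org\H o, Cs\"org\H o and R\'ev\'esz (1979) combine this with a coupling. For the PIT, replacing the true parameter by an estimate changes about $T^{1/2}$ of the indicators. The remainder of the expansion is therefore typically of order $T^{-1/4}$, however well the leading term is approximated. We show that this remainder can usually be absorbed into the Gaussian limit, and we determine exactly when it cannot.

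This paper makes four contributions: 1) we prove that the limit theorem of KV holds, for any fixed number of lags, at rate $T^{-1/2}$ or $T^{-1/4}$ up to logarithms, with matching lower bounds and a necessary and sufficient condition separating the cases; 2) we prove the rate $T^{-1/2}$ for the nonrandomized process in both cases; 3) we extend the upper bounds to local alternatives and to the bootstrap; 4) we verify the assumptions for dynamic probit and logit models with Gaussian regressors. These models include the simulation designs of KV, which violate their assumption that probabilities are bounded away from zero.

The coupling tool in the Appendix adapts the martingale embedding method of Eldan, Mikulincer and Zhai (2020), and we claim no novelty for it. The new part is the treatment of the estimation effect. We condition on the data, so that the estimate is fixed while the randomization is made Gaussian, and then compare the covariances at the estimated and true parameters.

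Section 2 defines the statistics. Section 3 states the results, and Section 4 applies them to probit and logit models. Section 5 concludes, and the Appendix contains the proofs.

\section{Test statistics}

Let $\Omega_t$ be generated by $X_t,X_{t-1},\dots$ and $Y_{t-1},Y_{t-2},\dots$. The model is a family $F_t(y,\theta)=F(y\mid\Omega_t,\theta)$, $\theta\in\Theta\subseteq\mathbb R^L$, of distribution functions on $\{0,\dots,J\}$. Put $F_t(-1,\theta)=0$ and $P_t(y,\theta)=F_t(y,\theta)-F_t(y-1,\theta)$. The sample is $t=1,\dots,T$, and the presample values needed to evaluate the model are taken as observed. The hypothesis is

\medskip
$H_0$: for some $\theta_0\in\Theta$, $Y_t$ has distribution $F_t(\cdot,\theta_0)$ given $\Omega_t$.
\medskip

Let $Z_t$ be iid uniform on $[0,1]$ and independent of everything else. The randomized PIT is
\[
U_t(\theta)=F_t(Y_t-1,\theta)+Z_tP_t(Y_t,\theta).
\]
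We call the intervals $(F_t(y-1,\theta),F_t(y,\theta)]$ \emph{cells}, and $F_t(0,\theta_0),\dots,F_t(J-1,\theta_0)$ \emph{cut points}. Given the data, the $U_t(\theta)$ are independent and uniform on the observed cells. Let $\cF_t$ be generated by $\Omega_{t+1}$ and $(Z_u)_{u\le t}$. Under $H_0$, $U_t=U_t(\theta_0)$ is uniform and independent of $\cF_{t-1}$, because each cell is chosen with probability equal to its length.

Fix $p\ge1$. Write $\bU_t(\theta)=(U_t(\theta),\dots,U_{t-p+1}(\theta))$ and $\bU_t=\bU_t(\theta_0)$, and for $r\in[0,1]^p$ let
\[
V_T(r,\theta)=\frac1{\sqrt T}\sum_{t=1}^T\big[I(\bU_t(\theta)\le r)-r_1\cdots r_p\big].
\]
For an estimator $\hat\theta$ computed from the data, we study
\[
\hat V_T(r)=V_T(r,\hat\theta),\qquad \hat S_T(r)=E[\hat V_T(r)\mid\text{data}].
\]
These are the processes of KV and of Kheifets and Velasco (2017), apart from end effects of order $T^{-1/2}$. The process for pairs at lag $j$ is obtained by taking $p=j+1$ and $r_2=\dots=r_j=1$.

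Let $\Gamma$ be the uniform norm or the $L^2$ norm on $[0,1]^p$. These give the Kolmogorov--Smirnov and Cram\'er--von Mises tests. The bootstrap of KV proceeds as follows.
\begin{enumerate}
\item Keep the regressors and the presample, and draw $Y_1^*,\dots,Y_T^*$ recursively from the model at $\hat\theta$.
\item Re-estimate $\theta$, draw new $Z_t$, and compute $\hat V_T^*$.
\item Reject if $\Gamma(\hat V_T)$ exceeds the $1-\alpha$ quantile of $\Gamma(\hat V_T^*)$ given the data.
\end{enumerate}

\section{Asymptotic properties of the tests}

We state the assumptions first, then the rates under the null and local alternatives, and finally the bootstrap result. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\nabla$ is the derivative in $\theta$. The score is $s_t=\nabla\log P_t(Y_t,\theta_0)$. A quantity is \emph{negligible} if it is $O(\exp\{-c(\log T)^3\})$ for some $c>0$.

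Given iid random vectors $e_t$, a sequence $A_t=A(e_t,e_{t-1},\dots)$ has \emph{short memory} if, for some $\gamma,c,C>0$ and all $m$,
\[
E\exp(\|A_t\|^\gamma)\le C,\qquad E\big\|A_t-E[A_t\mid e_{t-m},\dots,e_t]\big\|^2\le Ce^{-cm}.
\]
The second condition is geometric near-epoch dependence. All assumptions refer to the law of the data under $\theta_0$.

\ass{1} Smoothness: there are a ball $\Theta_0$ centered at $\theta_0$ and $\Lambda_t=\Lambda(\Omega_t)\ge1$, with $E\exp(\Lambda_t^\gamma)<\infty$ for some $\gamma>0$, such that for $\theta\in\Theta_0$ and $y=0,\dots,J$ we have $P_t(y,\theta)>0$, $F_t(y,\cdot)$ is twice continuously differentiable, and
\[
\|\nabla^iF_t(y-1,\theta)\|+\|\nabla^iF_t(y,\theta)\|\le\Lambda_tP_t(y,\theta),\qquad i=1,2.
\]

\ass{2} Weak dependence: $(Y_t,X_t)$ is a fixed function of $(e_t,e_{t-1},\dots)$ for an iid sequence $e_t$. The sequences $s_t$, $F_t(Y_t-1,\theta)$ and $F_t(Y_t,\theta)$ have short memory, uniformly in $\theta\in\Theta_0$.

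\ass{3} Regular estimator: there is a short memory sequence $\ell_t=\ell(Y_t,\Omega_t)$ with $E[\ell_t\mid\Omega_t]=0$ and $E[\ell_ts_t']=I_L$ such that, for some $K$,
\[
\Pr\Big(\Big\|T(\hat\theta-\theta_0)-\sum_{t=1}^T\ell_t\Big\|>(\log T)^K\Big)\quad\text{is negligible.}
\]

Assumption 1 holds when the probabilities are bounded away from zero and the derivatives are bounded, but it also allows unbounded regressors. Assumptions 2 and 3 are stronger than the laws of large numbers and the $o_p$ expansion assumed by KV, which carry no rate.

We next describe the limits. For a function $g$ on $[0,1]^p$, let $g_k(u_{k+1},\dots,u_p)$ be its integral over the first $k$ arguments, with $g_0=g$. Define
\[
(\mathcal Mg)(u)=\sum_{k=1}^p\big[g_{k-1}(u_1,\dots,u_{p-k+1})-g_k(u_2,\dots,u_{p-k+1})\big].
\]
Then $\int\mathcal Mg\,du_1=0$, and $\mathcal Mg=g$ whenever $\int g\,du_1=0$. Put $f_r=\mathcal MI(\cdot\le r)$. Telescoping and shifting the time index gives, for every $\theta$ and $r$,
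\begin{equation}\label{tel}
\Big|\sqrt T\,V_T(r,\theta)-\sum_{t=1}^Tf_r(\bU_t(\theta))\Big|\le p^2 .
\end{equation}
Let
\[
h(r)=E[f_r(\bU_t)s_t],\qquad \zeta_r=f_r(\bU_t)-h(r)'\ell_t .
\]
Let $\hat V_\infty$ be the centered continuous Gaussian process with covariance $E[\zeta_r\zeta_{r'}]$. For $p=2$ it is the limit found by KV. Define $\hat S_\infty$ in the same way from $E[\zeta_r\mid\text{data}]$.

The local alternatives are those of KV. Let $H_t(y)=H(y\mid\Omega_t)$ be a probability function on $\{0,\dots,J\}$, and fix $T_0>0$.

\medskip
$H_{1T}$: for $1\le t\le T$, $\Pr(Y_t=y\mid\Omega_t)=(1-\sqrt{T_0/T})P_t(y,\theta_0)+\sqrt{T_0/T}\,H_t(y)$.
\medskip

\noindent The law of the presample and the law of each $X_t$ given the past are the same as under $H_0$.

We measure distance by the Prokhorov metric. For a bounded process $V$ and a continuous process $G$, let $\pi(V,G)$ be the infimum of all $\rho>0$ such that
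\[
\Pr(G\in A)\le\Pr(\dist(V,A)\le\rho)+\rho\quad\text{for all Borel }A\subseteq C([0,1]^p),
\]
where $\dist$ refers to the uniform norm.

Call the problem \emph{degenerate} if there are $\nu\in\mathbb R^L$ and a function $f$ with $\int f^2>0$ such that
\begin{equation}\label{deg}
\nu'\ell_t=f(\bU_t)\quad\text{a.s.}
\end{equation}
The left side does not involve the $Z_t$, and this makes (\ref{deg}) restrictive.

\begin{prop}\label{p:deg}
Suppose Assumptions 1--3 and (\ref{deg}) hold. Then $f$ is a.e.\ constant on each box of a finite grid. Moreover, some fixed number in $(0,1)$ is almost surely a cut point.
\end{prop}

In particular, a binary model can be degenerate only if $\Pr(Y_t=1\mid\Omega_t)$ is constant. Set
\[
\rho_T=\begin{cases}T^{-1/2}&\text{if the problem is not degenerate,}\\ T^{-1/4}&\text{if it is degenerate.}\end{cases}
\]
The next proposition is our main result.

\begin{prop}\label{p:main}
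Suppose Assumptions 1--3 hold. There are $c,K>0$ such that the following hold for all large $T$.

a) Under $H_0$,
\[
c\,\rho_T\le\pi(\hat V_T,\hat V_\infty)\le\rho_T(\log T)^K .
\]

b) Suppose $w_t=H_t(Y_t)/P_t(Y_t,\theta_0)-1$ has short memory. Put $k(r)=E[f_r(\bU_t)w_t]$ and $\xi=E[\ell_tw_t]$, with expectations under $\theta_0$. Under $H_{1T}$,
\[
\pi\big(\hat V_T,\ \hat V_\infty+\sqrt{T_0}\,(k-\xi'h)\big)\le\rho_T(\log T)^K .
\]

c) The upper bounds in a) and b) hold for $\hat S_T$ and $\hat S_\infty$ with $T^{-1/2}$ in place of $\rho_T$, whether or not the problem is degenerate.
\end{prop}

The constants depend on the model and on $p$, and in b) on the alternative. The power of $T$ does not deteriorate with $p$: if no cut point is fixed, it is $-1/2$ for every $p$.

The two rates arise as follows. Given the data, the randomization contributes a nearly Gaussian term whose covariance depends on $\hat\theta$. A perturbation of size $T^{-1/2}$ changes a standard deviation by $T^{-1/2}$ when the variance is positive, and by $T^{-1/4}$ when it is zero. Condition (\ref{deg}) describes the directions in which no variance remains once the estimator is given.

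The bootstrap holds the regressors fixed, so we require them to be exogenous.

\ass{4} Exogeneity: $e_t=(\omega_t,\varepsilon_t)$, where $\varepsilon_t$ is uniform and independent of $\omega_t$. The regressor $X_t$ is a function of $(\omega_u)_{u\le t}$, and $Y_t=\min\{y:F_t(y,\theta_0)\ge\varepsilon_t\}$.

\begin{prop}\label{p:boot}
Suppose Assumptions 1--4 and $H_0$ hold. For some $K$, with probability $1-O(T^{-1})$, the law of $\hat V_T^*$ given the data satisfies
\[
\pi(\hat V_T^*,\hat V_\infty)\le\rho_T(\log T)^K .
\]
The same holds for $\hat S_T^*$ and $\hat S_\infty$ with $T^{-1/2}$ in place of $\rho_T$.
\end{prop}

No expansion of the estimator along sequences $\theta_T\to\theta_0$, such as Assumption 3B of KV, has to be checked.

\begin{cor}\label{c:level}
Suppose Assumptions 1--4 and $H_0$ hold. For some $K$, every $y_0>0$ and every $\alpha\in(0,1)$,
\[
\sup_{y\ge y_0}\big|\Pr(\Gamma(\hat V_T)\le y)-\Pr(\Gamma(\hat V_\infty)\le y)\big|=O\big(\rho_T(\log T)^K\big),
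\]
and the bootstrap test rejects with probability $\alpha+O(\rho_T(\log T)^K)$. If $\hat S_\infty$ is not identically zero, both statements hold for $\hat S_T$ with $T^{-1/2}$ in place of $\rho_T$.
\end{cor}

\section{Dynamic probit and logit models}

Consider the model of the Introduction, with $F_\varepsilon$ normal or logistic, $\theta=(\mu_0,\dots,\mu_{J-1},\beta')'$ and $\mu_0<\dots<\mu_{J-1}$. Let $W_t$ be a function of $(X_t,Y_{t-1},\dots,Y_{t-q})$ that is affine in $X_t$. Let $X_t$ be a stable Gaussian vector autoregression with innovations $\omega_t$, and generate $Y_t$ as in Assumption 4.

\begin{prop}\label{p:ex}
This model has a stationary solution. Suppose that $W_t$ has a nonsingular covariance matrix, and let $\hat\theta$ be the maximum likelihood estimator. Then Assumptions 1--4 hold. For every $p$, the problem is degenerate if $\beta_0=0$, and it is not degenerate if the support of $W_t'\beta_0$ has more than $J$ points.
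\end{prop}

For binary responses the two cases are exhaustive, so
\[
\pi(\hat V_T,\hat V_\infty)=\begin{cases}T^{-1/2+o(1)}&\text{if }\beta_0\ne0,\\ T^{-1/4+o(1)}&\text{if }\beta_0=0.\end{cases}
\]
The static, dynamic and interaction null models simulated by KV belong to the first case. The bootstrap Kolmogorov--Smirnov and Cram\'er--von Mises tests of these models therefore have level error at most $T^{-1/2}(\log T)^K$.

\section{Conclusion}

Up to logarithms, the serial process of randomized transforms approaches its Gaussian limit at the parametric rate, even though parameters are estimated. The only exception is (\ref{deg}), where the rate is $T^{-1/4}$, and integrating out the randomization removes that exception. We have not optimized the power of the logarithm. The lower bounds concern the law of the whole process, so a particular statistic may converge faster.

\section*{Appendix}

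Throughout, $T$ is large and $x=(\log T)^3$. The letter $\lambda$ denotes a power of $\log T$ that may change from line to line. A bound $O(\cdot)$ on a random quantity is meant to hold outside an event of negligible probability. Constants are uniform in $t$, in $\theta$ and in unit vectors $a$, so polynomially many such bounds hold simultaneously.

We begin with three lemmas. The first is close to Kato's (1973) estimate for the absolute value of an operator.

\begin{lemma}\label{l:root}
Let $A,B$ be positive semidefinite and $\beta>0$. If $|a'(A-B)a|\le\beta(a'Ba)^{1/2}+\beta^2$ for all unit vectors $a$, then
\[
\|A^{1/2}-B^{1/2}\|\le C\beta\log(2+\|B\|/\beta^2).
\]
\end{lemma}

\pf{Lemma \ref{l:root}} We have
\[
A^{1/2}-B^{1/2}=\frac1\pi\int_0^\infty y^{1/2}D_y\,dy,\qquad D_y=(B+y)^{-1}-(A+y)^{-1}.
\]
Always $\|D_y\|\le\min(y^{-1},\|A-B\|y^{-2})$. For $y\ge16\beta^2$ the hypothesis gives $\pm(A-B)\le\beta y^{-1/2}(B+y)$, and hence $\|D_y\|\le2\beta y^{-3/2}$. Split the integral at $16\beta^2$ and $16\beta^2+\|B\|$. Since $\|A-B\|\le\beta\|B\|^{1/2}+\beta^2$, the three parts are at most $8\beta$, $2\beta\log(1+\|B\|/\beta^2)$ and $3\beta$. \eop

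The second lemma follows the scheme of Eldan, Mikulincer and Zhai (2020), with a binary embedding in the style of Dubins (1968). It uses the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4): for independent centered symmetric $D\times D$ matrices with $\|A_i\|\le R$ and $\|\sum EA_i^2\|\le\sigma^2$,
\[
\Pr\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le2D\exp\{-u^2/(2\sigma^2+2Ru/3)\}.
\]

\begin{lemma}\label{l:coup}
Let $\omega_t,\varepsilon_t$, $t\in\mathbb Z$, be mutually independent random vectors, and let $m\ge1$. Let $\xi_t\in\mathbb R^D$ be a function of $(\omega_u,\varepsilon_u)_{t-m\le u\le t}$ with $\|\xi_t\|\le b$. Put $S=\sum_{t=1}^T(\xi_t-E[\xi_t\mid\omega])$. Using an additional independent uniform variable, one can construct $G\sim N(0,ESS')$, independent of $\omega$, such that
\[
\Pr\big(|a'(S-G)|>Cmb\,z^{5/2}\big)\le Ce^{-z}
\]
for all unit vectors $a$ and all $z\ge\log(3DT)$.
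\end{lemma}

\pf{Lemma \ref{l:coup}} It suffices to construct a joint law of $(\omega,\varepsilon,G)$, since $G$ can then be drawn from its conditional law.

Cut time into blocks of length $m$, so that each $\xi_t$ involves two adjacent blocks. Starting from $\omega$, reveal the $\varepsilon$'s of the even blocks and then those of the odd blocks. This splits $S$ into two martingale increments, each a sum of at most $T$ terms $d_i$. Here $d_i$ is a function of the $\varepsilon$'s of block $i$ and of the variables $c_i$ already revealed in blocks $i-1,i,i+1$. We have $E[d_i\mid c_i]=0$ and $\|d_i\|\le4mb$, and the $c_i$ are independent within each residue class of $i$ modulo 4. It is enough to couple each increment with a Gaussian vector independent of everything constructed earlier. Rescale so that $\|d_i\|\le1$.

Represent the $\varepsilon$'s of block $i$ by a sequence of fair signs $\sigma_k$. The Doob martingale of $d_i$ along these signs has increments $\sigma_k\alpha_k$, where $\alpha_k$ depends on $c_i$ and the earlier signs. Generate the signs from a new scalar Brownian motion $B_i$: at step $k$, run it until it has moved by $\|\alpha_k\|$, and let $\sigma_k$ be the direction of the move. If $\alpha_k=0$, use an independent coin. Put $v_i(s)=\alpha_k/\|\alpha_k\|$ during step $k$, and $v_i(s)=0$ after the total time $\tau_i$. Then $d_i=\int_0^\infty v_i\,dB_i$, and the partial integrals stay in the unit ball. By It\^o's isometry the conditional expectation of the remaining time is always at most 1. Hence $\Pr(\tau_i>s)\le2^{1-s/2}$.

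Let $Q_s=\sum_iv_i(s)v_i(s)'$ and $\bar Q_s=EQ_s$. By the representation theorem for continuous martingales,
\[
\sum_id_i=\int_0^\infty Q_s^{1/2}\,d\tilde B_s,
\]
where $\tilde B$ is a $D$-dimensional Brownian motion in a filtration that contains everything earlier at time zero. The vector $\int\bar Q_s^{1/2}d\tilde B_s$ is Gaussian, has the required covariance, and is independent of everything earlier. The error in direction $a$ is a martingale with quadratic variation at most $\int\Delta_s\,ds$, where $\Delta_s=\|Q_s^{1/2}-\bar Q_s^{1/2}\|^2$.

Fix $s$ and $y\ge z$. In each of the two residue classes, apply matrix Bernstein to the centered matrices $(\bar Q_s+y)^{-1/2}v_iv_i'(\bar Q_s+y)^{-1/2}$, with $R=\sigma^2=1/y$. With probability at least $1-e^{-3z}$ we obtain
\[
\pm(Q_s-\bar Q_s)\le C(z/y)^{1/2}(\bar Q_s+y)\quad\text{for all }y=2^jz,\ 0\le j\le\lceil\log_2T\rceil .
\]
For a unit vector $a$, take the smallest such $y$ with $y\ge a'\bar Q_sa$. This gives the hypothesis of Lemma \ref{l:root} with $\beta=C\sqrt z$, so $\Delta_s\le Cz^3$ on this event.

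Also $\Delta_s\le T$ and $E\Delta_s\le2\,\mathrm{tr}\,\bar Q_s\le4T2^{-s/2}$. Splitting the integral at $s=10z$ gives $\int\Delta_s\,ds\le Cz^4+\Delta$, with $\Delta\ge0$ and $E\Delta\le Ce^{-z}$. Markov's inequality and the exponential inequality for continuous martingales finish the proof. \eop

Call an array $\xi_1,\dots,\xi_T$ of dimension at most $T^C$ \emph{local} if there are $\xi_t^\flat$ as in Lemma \ref{l:coup}, with $m,b\le\lambda$, such that $E\|\xi_t-\xi_t^\flat\|^2$ is negligible. A short memory sequence is local: truncate it at $\lambda$ and condition on the last $\lceil x\rceil$ innovations. A product of short memory sequences has short memory, by H\"older's inequality. A product of two local arrays is local if one of them is bounded by $\lambda$.

\begin{lemma}\label{l:local}
For a local array and a unit vector $a$:

(i) $a'\sum_t(\xi_t-E\xi_t)=O(\lambda\sqrt T)$;

(ii) with $S$ as in Lemma \ref{l:coup}, there is $G\sim N(0,ESS')$, independent of $\omega$ and not depending on $a$, such that $a'(S-G)=O(\lambda)$.
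\end{lemma}

\pf{Lemma \ref{l:local}} For (i), apply Hoeffding's inequality to $\xi^\flat_t$ along residue classes modulo $m+1$, and Chebyshev's inequality to the difference. For (ii), Lemma \ref{l:coup} with $z=x$ couples $S^\flat$ with some $G^\flat$. Draw $G$ given $G^\flat$ so that $(G,G^\flat)$ is Gaussian with the covariance of $(S,S^\flat)$. Then $E\|G-G^\flat\|^2=E\|S-S^\flat\|^2$ is negligible. \eop

\pf{Proposition \ref{p:deg}} We treat the arguments of $f$ in the order $j=p,\dots,1$. Suppose that
\[
f=\sum_Bg_B(u_1,\dots,u_j)\,I_B(u_{j+1},\dots,u_p)
\]
for the boxes $B$ of a finite grid. For $j=p$ this is trivial. Put $u=t-j+1$, and let $E_B\in\cF_{u-1}$ be the event that $(U_{u-1},\dots,U_{t-p+1})\in B$. Let $U_u'$ be computed from an independent copy of $Z_u$.

By (\ref{deg}), replacing $U_u$ by $U_u'$ does not change $f(\bU_t)$. The variables $U_{u+1},\dots,U_t$ are iid uniform and independent of $\cF_u$ and $U_u'$. Hence almost every section $g$ of $g_B$ in its last argument satisfies $g(U_u)=g(U_u')$ a.s.\ on $E_B$. Every cell has positive probability given $\cF_{u-1}$. So, for almost every outcome in $E_B$, $g$ is a.e.\ constant on each cell.

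Let $R_B$ be the set of numbers that are cut points a.s.\ on $E_B$. It has at most $J$ elements. Any other point of $(0,1)$ is interior to a cell with positive probability on $E_B$, so $g$ is a.e.\ constant near it. Thus $g$ is a.e.\ constant on each component of $(0,1)\setminus R_B$. This completes the induction.

If no number is almost surely a cut point, the same induction shows that $f$ does not depend on $u_p$, then not on $u_{p-1}$, and so on. Then $f$ is constant, hence zero because $E\ell_t=0$. This is a contradiction. \eop

\pf{Proposition \ref{p:main}} Probabilities and expectations are under $\theta_0$. Let $\cE$ be generated by all the $e_t$. Steps 1--6 prove the upper bounds, and Steps 7 and 8 the lower bounds.

\step{Step 1: discretization.} Let $\kappa=\lceil\log_2T\rceil$, and let $\cR$ be the grid of mesh $2^{-\kappa}$ in $[0,1]^p$. Let $\varphi=(\mathcal MI_B)_B$, where $B$ runs over all products of $p$ dyadic intervals, open on the left, of length at least $2^{-\kappa}$. Each point lies in at most $(\kappa+1)^p$ such boxes. For $r\in\cR$, the box $(0,r]$ is a disjoint union of at most $(\kappa+1)^p$ of them. Hence
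\[
\|\varphi\|\le\lambda,\qquad\int\varphi\,du_1=0,\qquad f_r=a_r'\varphi\ \text{ on }(0,1]^p\text{ with }\|a_r\|\le\lambda .
\]

Let $\Theta_T$ be the set of points of $\theta_0+T^{-2}\mathbb Z^L$ within $x/\sqrt T$ of $\theta_0$. For $\theta\in\Theta_T$ put $\theta_t=\theta$ if $\Lambda_t\le x^{1/\gamma}$, and $\theta_t=\theta_0$ otherwise. Let $U_t^\circ(\theta)=U_t(\theta_t)$. Outside a negligible event, $U^\circ_t(\theta)=U_t(\theta)$ for all $2-p\le t\le T$ and all $\theta$.

Put $\eta=x^{1+1/\gamma}/\sqrt T$. By Assumption 1 the following hold surely:
\begin{equation}\label{ratio}
\frac{P_t(y,\theta_t)}{P_t(y,\theta_0)}=1+\nabla\log P_t(y,\theta_0)'(\theta_t-\theta_0)+O(\eta^2)=1+O(\eta),
\end{equation}
and the endpoints of each cell move by $O(\eta)$ times its length when $\theta_0$ is replaced by $\theta_t$. This has two consequences.
\begin{itemize}
\item[(D)] Given $\cF_{t-1}$, $U_t^\circ(\theta)$ has density $1+O(\eta)$ on $[0,1]$.
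\item[(V)] The uniform laws on corresponding cells at $\theta_t$ and $\theta_0$ are $O(\eta)$ apart in total variation.
\end{itemize}

Write $\varphi_t(\theta)=\varphi(\bU_t^\circ(\theta))$, $\bar\varphi_t(\theta)=E[\varphi_t(\theta)\mid\cE]$ and $\bar\varphi_t=\bar\varphi_t(\theta_0)$. These arrays are local. Indeed, replace the endpoints $F_t(Y_t-1,\theta)$ and $F_t(Y_t,\theta)$ by their conditional expectations given the last $\lceil x\rceil$ innovations. By Assumption 2, the resulting variable is within $e^{-cx}$ of $U_t^\circ(\theta)$ outside a negligible event. By (D), outside another negligible event it lies in the same dyadic interval of length $2^{-\kappa}$. This handles $\varphi_t(\theta)$, and integrating out the $Z$'s handles $\bar\varphi_t(\theta)$.

\step{Step 2: the conditional mean is nearly linear in $\theta$.} Let $\mathbf h=E[\bar\varphi_ts_t']$, so that $a_r'\mathbf h=h(r)'$. We claim that, for $\theta\in\Theta_T$ and unit $a$,
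\begin{equation}\label{lin}
a'\sum_t\bar\varphi_t(\theta)=a'\sum_t\bar\varphi_t-Ta'\mathbf h(\theta-\theta_0)+O(\lambda).
\end{equation}
Write $\bar\varphi_t(\theta)=\psi_t(Y_t,\theta)$, where $\psi_t(y,\theta)$ is $\Omega_t$-measurable. By (V), $\|\psi_t(y,\theta)-\psi_t(y,\theta_0)\|\le\lambda\eta$. Since $\int\varphi\,du_1=0$, we have $\sum_yP_t(y,\theta_t)\psi_t(y,\theta)=0$. In particular $E[\bar\varphi_t\mid\Omega_t]=0$, and by (\ref{ratio})
\begin{align*}
E[\bar\varphi_t(\theta)\mid\Omega_t]&=\sum_y\{P_t(y,\theta_0)-P_t(y,\theta_t)\}\psi_t(y,\theta)\\
&=-E[\bar\varphi_ts_t'\mid\Omega_t](\theta_t-\theta_0)+O(\lambda\eta^2).
\end{align*}
Thus the variables $a'\{\bar\varphi_t(\theta)-\bar\varphi_t+\bar\varphi_ts_t'(\theta_t-\theta_0)\}$ are bounded by $\lambda\eta$ and have conditional means $O(\lambda\eta^2)$. By Azuma's inequality their sum is $O(\lambda)$. Lemma \ref{l:local}(i) gives $a'\sum_t\bar\varphi_ts_t'=Ta'\mathbf h+O(\lambda\sqrt T)$, and (\ref{lin}) follows.

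\step{Step 3: the covariance of the randomization.} Let $\Sigma(\theta)$ be the covariance matrix of $\sum_t\{\varphi_t(\theta)-\bar\varphi_t(\theta)\}$. For unit $a$ put $\sigma_a^2=\int(a'\varphi)^2$, so that $\sigma_a\le\lambda$. Terms with disjoint windows are independent given $\cE$. Therefore
\[
a'\Sigma(\theta)a=\sum_{|t-u|<p}\Big\{E[a'\varphi_t(\theta)\,a'\varphi_u(\theta)]-E[a'\bar\varphi_t(\theta)\,a'\bar\varphi_u(\theta)]\Big\}.
\]
By (D), any $2p-1$ consecutive $U^\circ_t(\theta)$ have joint density $1+O(\eta)$. The first expectation thus differs from its value at $\theta_0$ by at most $C\eta\sigma_a^2\le\lambda\eta\sigma_a$. By (V) and $E(a'\bar\varphi_t)^2\le\sigma_a^2$, the second differs by at most $\lambda(\eta\sigma_a+\eta^2)$. Summing gives
\begin{equation}\label{cov}
|a'\{\Sigma(\theta)-\Sigma(\theta_0)\}a|\le\lambda(\sqrt T\sigma_a+1),\qquad\theta\in\Theta_T .
\end{equation}

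Define $\Sigma_*$ by $a'\Sigma_*a=T\min_\nu E(a'\bar\varphi_t-\nu'\ell_t)^2$. The variables $\varphi(\bU_t)-\bar\varphi_t$ are stationary martingale differences and are orthogonal to all functions of the data. Hence
\begin{equation}\label{pyth}
a'\{\Sigma_*+\Sigma(\theta_0)\}a=T\min_\nu E\{a'\varphi(\bU_t)-\nu'\ell_t\}^2 .
\end{equation}

Suppose the problem is not degenerate. In $L^2$, the finite-dimensional span of $\ell_t$ then meets the closed space of functions of $\bU_t$ only at zero. By compactness the angle between these spaces is positive, and it does not depend on $T$. So (\ref{pyth}) is at least $cT\sigma_a^2$, and (\ref{cov}) gives the hypothesis of Lemma \ref{l:root} with $\beta=\lambda$. In the degenerate case, (\ref{cov}) gives it with $\beta=\lambda T^{1/4}$. In both cases
\begin{equation}\label{root}
\max_{\theta\in\Theta_T}\big\|\{\Sigma_*+\Sigma(\theta)\}^{1/2}-\{\Sigma_*+\Sigma(\theta_0)\}^{1/2}\big\|\le\lambda\sqrt T\rho_T .
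\end{equation}

\step{Step 4: a mixed Gaussian approximation.} Let $w_t=w(Y_t,\Omega_t)$ be any short memory vector with $E[w_t\mid\Omega_t]=0$, and put $\Xi=Ew_tw_t'$. Let $\cC$ be the trivial $\sigma$-field. Under Assumption 4 we also allow $\cC$ to be generated by all the $\omega_t$ and by $(\varepsilon_t)_{t\le0}$. In either case the martingale differences $(\bar\varphi_t,\ell_t,w_t)$, $t\ge1$, have mean zero given $\cC$.

Apply Lemma \ref{l:local}(ii) with the variables generating $\cC$ in the role of $\omega$. It gives a centered Gaussian vector $G=(G^\varphi,G^\ell,G^w)$ that is independent of $\cC$ and has covariance $T\,\mathrm{Cov}(\bar\varphi_t,\ell_t,w_t)$. This vector is within $O(\lambda)$ of $\sum_t(\bar\varphi_t,\ell_t,w_t)$ in each direction, and its construction does not use the $Z$'s.

Next, for each $\theta\in\Theta_T$, apply Lemma \ref{l:local}(ii) with $e$ in the role of $\omega$, $Z$ in the role of $\varepsilon$, and new auxiliary variables. This gives a standard normal vector $N_\theta$, independent of $(\cE,G)$, such that
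\begin{equation}\label{noise}
a'\sum_t\{\varphi_t(\theta)-\bar\varphi_t(\theta)\}=a'\Sigma(\theta)^{1/2}N_\theta+O(\lambda).
\end{equation}

Let $\tilde\theta$ be the point of $\Theta_T$ nearest to $\theta_0+G^\ell/T$, and put $N=N_{\tilde\theta}$. Since $\tilde\theta$ is a function of $G$, the vector $N$ is standard normal and independent of $(\cE,G)$. Define
\[
M(r)=T^{-1/2}a_r'\big\{G^\varphi-\mathbf hG^\ell+\Sigma(\tilde\theta)^{1/2}N\big\},\qquad r\in\cR .
\]
Outside a negligible event $\|G^\ell\|\le x\sqrt T/2$, and then $T(\tilde\theta-\theta_0)=G^\ell+O(1/T)$. By (\ref{tel}), (\ref{lin}), (\ref{noise}) and a union bound over $\Theta_T\times\cR$,
\[
\max_{r\in\cR}|V_T(r,\tilde\theta)-M(r)|=O(\lambda/\sqrt T).
\]

Assumption 3 gives $\|\hat\theta-\tilde\theta\|=O(\lambda/T)$. Hence $|U_t(\hat\theta)-U_t(\tilde\theta)|=O(\lambda/T)$ for all $t$ and all values of $Z_t$. By monotonicity of the indicators, there are nonrandom $r^\pm\in\cR$ within $\lambda/T$ of $r$, and an event $\cB$ with negligible complement, on which
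\begin{equation}\label{brack}
M(r^-)-\lambda/\sqrt T\le\hat V_T(r)\le M(r^+)+\lambda/\sqrt T\quad\text{for all }r\in[0,1]^p .
\end{equation}
Integrating the same indicator inequalities over the $Z$'s gives (\ref{brack}) for $\hat S_T$, with the term in $N$ omitted from $M$.

\step{Step 5: removing the mixture.} For $\|v\|\le\log T$, put
\[
L_v=\exp(v'G^w/\sqrt T-v'\Xi v/2),\qquad d_v(r)=E[\zeta_rw_t']v,
\]
and let $\Pr_v$ have density $L_v$ with respect to $\Pr$. This change of measure shifts the mean of $G$ and leaves the rest of the law of $(G,N)$ unchanged. Define $M^0$ like $M$, with $\Sigma(\theta_0)$ in place of $\Sigma(\tilde\theta)$. Comparing means and covariances shows that under $\Pr_v$, $M^0$ has the law of $\hat V_\infty+d_v$ restricted to $\cR$.

Given $G^\ell$, the vectors in braces that define $M$ and $M^0$ are Gaussian with the same mean. Their covariances are $\Sigma_*+\Sigma(\tilde\theta)$ and $\Sigma_*+\Sigma(\theta_0)$. Generate both from one standard normal vector, using the square roots of these matrices. By (\ref{root}), this couples the $\Pr_v$-laws of $M$ and $M^0$ so that
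\begin{equation}\label{mix}
\max_{r\in\cR}|M(r)-M^0(r)|=O(\lambda\rho_T).
\end{equation}
For $\hat S_T$ no comparison is needed, since $M$ already has the law of $\hat S_\infty+d_v$ on $\cR$.

\step{Step 6: change of measure.} This step is a quantitative form of Le Cam's third lemma. We have $E(\zeta_r-\zeta_{r'})^2\le C\|r-r'\|$. By Dudley's entropy bound and Gaussian concentration, $\hat V_\infty+d_v$ oscillates by $O(\lambda/\sqrt T)$ over the distances in (\ref{brack}). The same holds for $\hat S_\infty+d_v$.

Given a Borel set $A$, let $A_0$ consist of its elements that obey this oscillation bound. Let $A_1$ be the set of vectors indexed by $\cR$ at distance less than $\lambda\rho_T$ from some element of $A_0$. By (\ref{mix}),
\[
\Pr_v(M\in A_1)\ge\Pr(\hat V_\infty+d_v\in A)-1/T .
\]
By (\ref{brack}), on $\cB$ the event $M\in A_1$ implies $\dist(\hat V_T,A)\le\lambda\rho_T$.

Let $R\ge0$ satisfy $|\log R-\log L_v|\le\lambda/\sqrt T$ on $\cB$. The pair $(G,N)$ is independent of $\cC$, and $EL_v^2=e^{v'\Xi v}$. By the Cauchy--Schwarz inequality,
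\begin{align}
&E\big[R\,I(\dist(\hat V_T,A)\le\lambda\rho_T)\mid\cC\big]\ge e^{-\lambda/\sqrt T}E\big[L_vI_{\cB}I(M\in A_1)\mid\cC\big]\nonumber\\
&\qquad\ge\Pr(\hat V_\infty+d_v\in A)-\lambda/\sqrt T-\Pr(\cB^c\mid\cC)^{1/2}e^{v'\Xi v/2}.\label{third}
\end{align}
The same holds for $\hat S_T$ with $T^{-1/2}$ in place of $\rho_T$. We may remove further negligible events from $\cB$.

Take $\cC$ trivial. The choice $R=1$, $v=0$ gives the upper bounds under $H_0$. Under $H_{1T}$ the likelihood ratio is $R=\prod_t(1+vw_t/\sqrt T)$, with $v=\sqrt{T_0}$ and $w_t$ as in b). We have $\max_t|w_t|=O(\lambda)$ and, by Lemma \ref{l:local}(i), $\sum_tw_t^2=T\Xi+O(\lambda\sqrt T)$. Expanding the logarithm gives $\log R=\log L_v+O(\lambda/\sqrt T)$. Since $d_v=\sqrt{T_0}(k-\xi'h)$, this proves b) and c).

\step{Step 7: the lower bound $T^{-1/2}$.} Choose $r_1\in(0,1)$ that is not almost surely a cut point, and let $r=(r_1,1,\dots,1)$. Then
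\[
E\zeta_r^2\ge E\,\mathrm{Var}(I(U_t\le r_1)\mid\cE)>0 .
\]
The variable $\hat V_T(r)$ lies on a lattice of span $T^{-1/2}$. Let $A$ be the set of $g$ such that $g(r)$ is at least $T^{-1/2}/4$ away from this lattice. Then $\Pr(\hat V_\infty\in A)\to1/2$, while $\dist(\hat V_T,A)\ge T^{-1/2}/4$ always. Hence $\pi(\hat V_T,\hat V_\infty)\ge T^{-1/2}/4$.

\step{Step 8: the lower bound $T^{-1/4}$.} Assume (\ref{deg}). Assumption 3 gives $\int f\,du_1=0$ and $E[f(\bU_t)s_t]=\nu$. By Proposition \ref{p:deg} we may take $f=\sum_i\alpha_iI(\cdot\le r^i)$, a finite sum. Put $\mathcal Lg=\sum_i\alpha_ig(r^i)$. Since $\mathcal Mf=f$, we get $\sum_i\alpha_i\zeta_{r^i}=f(\bU_t)-\nu'\ell_t=0$. Therefore
\begin{equation}\label{zero}
\mathcal L\hat V_\infty=0\ \text{ a.s.},\qquad\mathcal L\hat V_T=T^{-1/2}\sum_tf(\bU_t(\hat\theta)).
\end{equation}
For $\theta\in\Theta_T$ let $S(\theta)=\sum_tf(\bU_t^\circ(\theta))$ and $\tau^2(\theta)=E\,\mathrm{Var}(S(\theta)\mid\cE)$. We show that
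\begin{equation}\label{tau}
\tau^2(\theta)\ge cT|\nu'(\theta-\theta_0)|-\lambda .
\end{equation}

For $1\le u\le T-p+1$, replace $Z_u$ by an independent copy $Z_u'$. Let $\Delta_u$ be the resulting change in $S(\theta)$, and $\delta_u$ the change in its $u$th term. Given $\cE$, $S(\theta)$ is a sum of functions of at most $p$ independent variables each. Its Hoeffding decomposition therefore gives $\sum_uE\Delta_u^2\le2p\,\tau^2(\theta)$.

Given $\cF_u$ and $Z_u'$, the next $p-1$ transforms have joint density at least $1/2$, by (D). The Lebesgue integral of $\Delta_u$ over these transforms is $\delta_u$, because $\int f\,du_1=0$. Jensen's inequality gives $E\Delta_u^2\ge E\delta_u^2/2$. As $f$ takes finitely many values, $E\delta_u^2\ge cE|\delta_u|$.

Let $g=f(\cdot,U_{u-1},\dots,U_{u-p+1})$. By (\ref{deg}), $g$ is a.e.\ equal to a constant $g^y$ on the $y$th cell at $\theta_0$. Let $\bar g^y$ be its average over the $y$th cell at $\theta_u$. Since $\int g=0$,
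\[
\sum_yP_u(y,\theta_0)g^y=\sum_yP_u(y,\theta_u)\bar g^y=0 .
\]
Except on an event in $\cF_{u-1}$ of probability $O(\eta)$, the lagged variables $U^\circ_{u-j}(\theta)$ and $U_{u-j}$ lie in the same intervals of the grid of $f$. Then $\delta_u$ is the difference of the values of $g$ at two independent uniform points of the observed cell at $\theta_u$. At least half of this cell lies in the corresponding cell at $\theta_0$. Using also $P_u(y,\theta_0)\ge P_u(y,\theta_u)/2$, we get
\[
E[|\delta_u|\mid\cF_{u-1}]\ge\frac14\sum_yP_u(y,\theta_u)|g^y-\bar g^y|\ge\frac14\Big|\sum_yP_u(y,\theta_u)g^y\Big| .
\]
By (\ref{ratio}), the last sum equals
\[
E[f(\bU_u)s_u\mid\cF_{u-1}]'(\theta_u-\theta_0)+O(\eta^2).
\]
It is always $O(\eta)$, and its mean is $\nu'(\theta-\theta_0)+O(\eta^2)$. Hence $E|\delta_u|\ge|\nu'(\theta-\theta_0)|/4-C\eta^2$, which proves (\ref{tau}).

Let $\bar\theta$ be the point of $\Theta_T$ nearest to $\hat\theta$. By the argument for (V), the laws of $(U_t(\hat\theta))_t$ and $(U_t^\circ(\bar\theta))_t$ given $\cE$ are $O(\lambda/T)$ apart in total variation. The array $f(\bU_t^\circ(\theta))$ is local, as in Step 1. As in Step 4,
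\[
S(\bar\theta)=E[S(\bar\theta)\mid\cE]+\tau(\bar\theta)N+O(\lambda),
\]
where now $N$ is a scalar standard normal variable independent of $\cE$. So for $\epsilon>0$,
\[
\Pr\big(|\mathcal L\hat V_T|\le\epsilon T^{-1/4}\big)\le E\min\{1,\,2\epsilon T^{1/4}/\tau(\bar\theta)\}+o(1).
\]
By Step 4, $\sqrt T\nu'(\bar\theta-\theta_0)$ converges in law to $N(0,\int f^2)$. By (\ref{tau}), the right side is then below $1/2$ for small $\epsilon$ and large $T$. In view of (\ref{zero}), the set $A=\{g:\mathcal Lg=0\}$ gives $\pi(\hat V_T,\hat V_\infty)\ge cT^{-1/4}$. \eop

\pf{Proposition \ref{p:boot}} Use Steps 4--6 with $w_t=s_t$ and the nontrivial choice of $\cC$. Since $E[\ell_ts_t']=I_L$, we have $d_v=0$. By Assumption 4, a sample simulated at $\theta\in\Theta_0$ with the given regressors and presample has density
\[
R_\theta=\prod_{t=1}^T\frac{P_t(Y_t,\theta)}{P_t(Y_t,\theta_0)}
\]
with respect to the law of the original sample given $\cC$.

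Write $\theta=\theta_0+v/\sqrt T$, and first let $\theta\in\Theta_T$. The $O(\eta^2)$ remainders in (\ref{ratio}), evaluated at $y=Y_t$, are martingale differences. By Azuma's inequality their sum is $O(\lambda/\sqrt T)$. Expanding the logarithm and using $\sum_ts_ts_t'=T\Xi+O(\lambda\sqrt T)$ gives
\[
\log R_\theta=\log L_v+O(\lambda/\sqrt T).
\]
The function $\log R_\theta$ has Lipschitz constant $O(\lambda T)$, and $\Theta_T$ has mesh $T^{-2}$. The expansion therefore holds for all $\|v\|\le\log T$ simultaneously.

With a regular conditional distribution given $\cC$, inequality (\ref{third}) now holds for all these $v$ and all $A$. By Markov's inequality, $\Pr(\cB^c\mid\cC)$ is negligible outside a negligible event. Since $v'\Xi v\le C(\log T)^2$, so is the last term of (\ref{third}). Finally, $\sqrt T(\hat\theta-\theta_0)=G^\ell/\sqrt T+O(\lambda/\sqrt T)$ has norm at most $\log T$ with probability $1-O(T^{-1})$. We may thus take $\theta=\hat\theta$. \eop

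\pf{Corollary \ref{c:level}} Let $\Psi$ be the distribution function of $\Gamma(\hat V_\infty)$. A centered Gaussian measure on a separable Banach space charges every ball around the origin and is log-concave (Borell, 1974). Hence $\log\Psi$ is finite, nondecreasing and concave on $(0,\infty)$, so $\Psi$ is Lipschitz on each $[y_0/2,\infty)$. Also $\Psi(0+)=0$, because $\hat V_\infty$ is not identically zero by Step 7.

The functional $\Gamma$ is 1-Lipschitz in the uniform norm. Applying the definition of $\pi$ to the sets $\{\Gamma\le y\}$ and $\{\Gamma>y\}$ gives the first claim, with some error $\epsilon_T=C\rho_T(\log T)^K$. By Proposition \ref{p:boot}, the bootstrap distribution function obeys the same bound with probability $1-O(T^{-1})$.

Choose $y_0$ with $\Psi(y_0)<1-\alpha$, and $y_\pm$ with $\Psi(y_\pm)=1-\alpha\pm2\epsilon_T$. With probability $1-O(T^{-1})$ the bootstrap quantile lies in $[y_-,y_+]$. The first claim at $y_\pm$ then gives the second. The proof for $\hat S_T$ is the same. \eop

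\pf{Proposition \ref{p:ex}} For both links, $|F_\varepsilon^{(i)}(z)|\le C_i(1+|z|)^{i-1}F_\varepsilon'(z)$. The density changes by a bounded factor over a distance $1/(1+|z|)$ from $z$. So an interval with endpoint $z$ and length bounded below has probability at least $cF_\varepsilon'(z)/(1+|z|)$. This gives Assumption 1 on a small ball, with $\Lambda_t=C(1+\|X_t\|)^C$. It also shows that all derivatives of $\log P_t(y,\theta)$ in $(\theta,X_t)$ are polynomially bounded in $X_t$.

The pair $(X_u,\varepsilon_u)$ determines an update map from $(Y_{u-1},\dots,Y_{u-q})$ to $Y_u$. Suppose $q\ge1$; for $q=0$ there is no past to forget. In a window of length $m$ we have $\sum\|X_u\|^2\le Cm$ with probability at least $1-e^{-m}$, since the stacked Gaussian vector has a covariance matrix of bounded norm. On this event, $\|X_u\|\le C'$ throughout at least half of the disjoint blocks of length $q$ in the window. Given the regressors, each such block independently has probability at least $c$ that all its update maps are identically zero. That event erases the past. Backward iteration therefore defines a stationary solution.

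Now resample the innovations before time $t-2m$. On $[t-m,t]$ the regressors change by at most $Ce^{-cm}$ in every fixed $L^k$ norm. The density $F_\varepsilon'$ is bounded and there are finitely many lag values, so all update maps in this window are unchanged with probability $1-Ce^{-cm}$. By the previous paragraph, the same is true of $(Y_t,\dots,Y_{t-q})$. Hence a function of $(X_t,Y_t,\dots,Y_{t-q})$ has short memory if it and its gradient in $X_t$ are polynomially bounded. This gives Assumption 2, and Assumption 4 holds by construction.

If $a's_t=0$ a.s., then $a'\nabla F_t(y,\theta_0)=0$ for every $y$. This forces $a=0$, because $W_t$ has nonsingular covariance. So $\mathcal I=Es_ts_t'$ is positive definite. By Lemma \ref{l:local}(i), the log-likelihood has gradient $O(\lambda\sqrt T)$ and Hessian $-T\mathcal I+O(\lambda\sqrt T)$ at $\theta_0$. Its third derivatives on $\Theta_0$ are $O(\lambda T)$. Outside a negligible event it therefore has a strict local maximum within $O(\lambda/\sqrt T)$ of $\theta_0$. This is the global maximum, since the log-likelihood is concave (Pratt, 1981). Expanding the likelihood equation gives Assumption 3 with $\ell_t=\mathcal I^{-1}s_t$, however $\hat\theta$ is defined when no maximizer exists.

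If $\beta_0=0$, the cut points are constant, so $Y_t$ is a function of $U_t$. The score for $\mu_0$ is then a nonzero function of $U_t$, and (\ref{deg}) holds. Conversely, if the problem is degenerate, Proposition \ref{p:deg} gives a fixed cut point $r$. Then $W_t'\beta_0$ takes only the $J$ values $\mu_y-F_\varepsilon^{-1}(r)$. \eop

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1997). A conditional Kolmogorov test. \emph{Econometrica} 65.

Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Review of Economics and Statistics} 85.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12.

Burke, M.D., M. Cs\"org\H o, S. Cs\"org\H o and P. R\'ev\'esz (1979). Approximations of the empirical process when parameters are estimated. \emph{Annals of Probability} 7.

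Cattaneo, M.D., R.P. Masini and W.G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Cattaneo, M.D. and R. Yu (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dedecker, J., F. Merlev\`ede and E. Rio (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. \emph{Electronic Journal of Probability} 19.

Dubins, L.E. (1968). On a theorem of Skorohod. \emph{Annals of Mathematical Statistics} 39.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Annals of Statistics} 1.

Eldan, R., D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Annals of Probability} 48.

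Kato, T. (1973). Continuity of the map $S\to|S|$ for linear operators. \emph{Proceedings of the Japan Academy} 49.

Kheifets, I. (2015). Specification tests for nonlinear dynamic models. \emph{Econometrics Journal} 18.

Kheifets, I. and C. Velasco (2013). Model adequacy checks for discrete choice dynamic models. In \emph{Recent Advances and Future Directions in Causality, Prediction, and Specification Analysis}, Springer. arXiv:1204.1673.

Kheifets, I. and C. Velasco (2017). New goodness-of-fit diagnostics for conditional discrete response models. \emph{Journal of Econometrics} 200. arXiv:1706.00378.

Koml\'os, J., P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 32.

Pratt, J.W. (1981). Concavity of the log likelihood. \emph{Journal of the American Statistical Association} 76.

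Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probability Theory and Related Fields} 98.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Periodica Mathematica Hungarica} 8.

\endgroup
\end{document}
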